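# Spectrally normalized monotone operator learning: sharp curvature bounds and a depth–noise law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monotone operator learning (MOL) reconstructs an image as the equilibrium of a data term and a contractive network. Enforcing the contraction by spectral normalization is known to lower accuracy. Since the regularization weight is also trained, it is unclear whether normalization restricts the attainable reconstructions at all. We show that it does, for every width and every weight. With $L$ hidden layers, the curvature of the learned prior on a segment is at most $1/(2-2\cos\frac{\pi}{L+2})$ times the sum of its curvatures on two adjacent segments, and this constant is exact. A companion inequality shows that, at noise level $\sigma\to0$, a model of depth $o(1/\sigma)$ retains all the noise of least squares on images interior to the convex hull of the image class. This holds for every forward operator. Depth of order $1/\sigma$ restores the error rate of compressed sensing. The obstruction disappears when the equilibrium has unmeasured auxiliary variables. With one hidden layer, one extra scalar suffices to approximate every smooth strongly convex prior, and one further channel suffices for every Lipschitz strongly monotone operator.

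## I. Introduction

Many convergent reconstruction algorithms combine a physical model with a Lipschitz-constrained network [2]–[4]. The MOL framework of Pramanik, Zimmerman and Jacob [1] recovers an image from $b=Ax+\sigma z$ by solving

$$\lambda A^T(A\hat x-b)+\hat x-H(\hat x)=0, \tag{1}$$

where the contraction $H$ and the weight $\lambda$ are both trained. The variant MOL-SN normalizes each layer of a five-layer ReLU network, and its guarantees are exact. The variant MOL-LR only penalizes an estimate of the Lipschitz constant. On the knee data of [1], SENSE, MOL-SN and MOL-LR reach 33.04, 34.86 and 38.34 dB. The authors attribute the gap between their two variants to the looseness of the layerwise bound.

However, (1) depends only on $G=(I-H)/\lambda$. Training may move $H$ arbitrarily close to the identity and compensate with $\lambda$. Moreover, an equilibrium applies $H$ infinitely often. We therefore ask: *which reconstructions can MOL-SN compute when its width and $\lambda$ are free?*

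Earlier work studies the network itself. Huster et al. [5] found an obstruction for $\infty$-norm constraints. Anil et al. [6] and Neumayer et al. [7] showed that spectrally normalized ReLU networks cannot exactly represent functions such as the absolute value or soft thresholding. Murari et al. [8, Cor. 4.2] proved that these networks are nevertheless universal at unbounded depth. The closest result is [9, Thm. C.2], where depth of order $1/\varepsilon$ is necessary and sufficient to approximate a particular scalar function within $\varepsilon$. Bounds on the absolute error for a fixed target do not answer our question, because $I-\lambda G$ is locally within $O(\lambda)$ of the identity. We need inequalities that hold for all networks and are homogeneous in $I-H$. Our contributions are as follows.

- We prove two such inequalities, independent of width, dimension and $\lambda$. The first has the best constant at every depth. The second has the best order, which is linear in depth.
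- We show that MOL-SN of depth $o(1/\sigma)$ asymptotically removes no noise from images interior to the convex hull of the image class. For sparse images, depth $O(1/\sigma)$ gives the usual compressed sensing error.
- We show that auxiliary state variables remove the restriction with a single hidden layer. For convex priors, one variable is enough.

## II. Background

### A. Monotone operator learning

We work in $\mathbb R^N$, treating a complex image as two real channels. The noise $z$ is standard Gaussian and independent of $x$. Equation (1) reads

$$G(\hat x)=A^T(b-A\hat x). \tag{2}$$

If $H$ is $(1-m)$-Lipschitz with $0<m<1$, then $G$ is strongly monotone with modulus $m/\lambda$, and (2) has exactly one solution. Conversely, if $G$ is Lipschitz and strongly monotone, then $I-\lambda G$ is a contraction for small $\lambda$. Thus an exact Lipschitz constraint on $H$ allows precisely the Lipschitz strongly monotone operators.

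We call

$$e_G(x,y)=\frac{\langle G(x)-G(y),x-y\rangle}{\|x-y\|^2}$$

the *curvature* of $G$ on $[x,y]$. When $G=\nabla\phi$, it is the mean second derivative of $\phi$ along the segment.

### B. Spectrally normalized networks

Let $\mathcal N_L$ consist of the maps

$$T_L\circ\rho_L\circ T_{L-1}\circ\cdots\circ\rho_1\circ T_0,\qquad L\ge1,$$

of any widths, where each $T_l$ is affine with linear part of norm at most one. Each $\rho_l$ acts coordinatewise by nondecreasing 1-Lipschitz functions, each convex or concave. This includes ReLU, leaky ReLU and softplus. All our constructions use ReLU.

An *MOL-SN model of depth $L$* is a pair $(H,\lambda)$ with $\lambda>0$ and $H/(1-m)\in\mathcal N_L$ for some $m\in(0,1)$. In particular, $H\in\mathcal N_L$. The network in [1] has $L=4$.

We write $\mathbb B(x,R)$ for the closed ball, $M^+$ for the pseudoinverse of a matrix, and $\operatorname{clip}_\tau$ for projection onto $[-\tau,\tau]$.

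## III. Curvature of Spectrally Normalized Priors

Throughout this section, $G=(I-H)/\lambda$ with $H\in\mathcal N_L$ and $\lambda>0$. All proofs are in the Appendix.

### A. Adjacent segments

**Proposition III.1.** *If distinct points $x_0,x_1,x_2,x_3$ lie in this order on a line, then*

$$e_G(x_1,x_2)\le\frac{e_G(x_0,x_1)+e_G(x_2,x_3)}{2-2\cos\frac{\pi}{L+2}}. \tag{3}$$

*For every $L$ the constant is best possible, even for $N=1$ and width two.*

For $L=4$ the factor is $2+\sqrt3$. In the MOL-SN architecture of [1], the curvature on a segment therefore never exceeds $7.5$ times the average curvature of its two neighbors. A sparsity prior needs the opposite behavior. The Huber penalty, for example, has large curvature near zero and none on either side.

### B. Interior estimates

When the outer segments are long, the dependence on depth improves from quadratic to linear.

**Proposition III.2.** *For every $x$, unit vector $u$ and $R>0$,*

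$$\lim_{t\downarrow0}e_G(x,x+tu)\le25L\;e_G(x-Ru,x+Ru). \tag{4}$$

*If $\|G\|\le\eta$ on $\mathbb B(x_0,2R)$, then for $x,y\in\mathbb B(x_0,R/2)$,*

$$\|G(x)-G(y)\|\le29\,\eta\sqrt{L\|x-y\|/R}. \tag{5}$$

A general bounded monotone operator can be arbitrarily steep, so (5) is a real restriction. The next construction shows that the order $L$ in (4) is optimal.

**Lemma III.3.** *For each $L$ there is $\varepsilon\in(0,3/L]$ with the following property. For all $\tau,T>0$, some scalar ReLU network $h\in\mathcal N_L$ of width two satisfies*

$$2(t-h(t))=(1-\varepsilon)\operatorname{clip}_\tau(t)+\varepsilon t,\qquad |t|\le T. \tag{6}$$

Indeed, take $x=0$ and $R=T$, and let $\tau\to0$. The ratio of the two curvatures in (4) tends to $1/\varepsilon\ge L/3$.

### C. Relation to existing techniques

The proof of (3) propagates quadratic forms through the layers, as Lipschitz certificates do [10]. It uses four inputs instead of two, which lets it exploit convexity of the activation. The proof of (4) adapts the idea of Gao's union bound for successive projections [11]. Our constructions use repeated projections through small angles, the familiar Zeno effect. Deep normalized ReLU approximations of other piecewise linear functions appear in [8], [9].

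## IV. Analysis of the Reconstruction Error

### A. Models of insufficient depth

Fix a matrix $A$ and an image distribution $\pi$. Let $\Omega$ be the interior of the convex hull of the support of $\pi$.

**Theorem IV.1.** *For each $\sigma>0$, choose any MOL-SN model of depth $L_\sigma$. Its widths, weights, $m$ and $\lambda$ may depend on $\sigma$, $A$ and $\pi$. If $\sigma L_\sigma\to0$, then*

$$\liminf_{\sigma\to0}\frac{\mathbb E\|\hat x-x\|^2}{\sigma^2}\ge\pi(\Omega)\,\operatorname{tr}\big[(A^TA)^+\big]. \tag{7}$$

The quantity $\sigma^2\operatorname{tr}[(A^TA)^+]$ is the noise variance of the least squares solution $A^+b$. We have $\pi(\Omega)=1$ whenever $\pi$ has a density. The same holds for $k$-sparse images with a uniformly random support and independent amplitudes uniform on $[-1,1]$. If $A$ is also injective, no training procedure makes these models asymptotically better than unregularized least squares.

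The mechanism is as follows. Small bias across the image class forces $G=O(\sigma)$ on a ball of fixed radius. Removing noise requires $G$ to change by order $\sigma$ over a distance of order $\sigma$. By (5), these requirements conflict when $\sigma L\to0$.

### B. Benefit of depth

Let $N\ge2$ and $\sigma\le1$. Assume that the columns of $A$ have norm at most one and that, for some $K\ge1$,

$$\|v\|\le K\|Av\|+\frac{\|v\|_1}{8\sqrt k}\qquad\text{for all }v. \tag{8}$$

This standard type of condition holds for $A=I$. It also follows from the restricted isometry property of order a sufficiently large multiple of $k$.

**Proposition IV.2.** *If $L\ge24N/\sigma$, there is an MOL-SN model of depth $L$ and width $2N$ such that every $k$-sparse $x$ with $\|x\|_\infty\le1$ satisfies*

$$\mathbb E\|\hat x-x\|^2\le CK^4\sigma^2k\log N, \tag{9}$$

*where $C$ is an absolute constant. The same bound is attained by a contractive ReLU network with one hidden layer, if its layers need not be normalized.*

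Consider a four-fold undersampled Fourier matrix with unit columns that satisfies (8). For the sparse distribution above, (7) gives an asymptotic error of at least $\sigma^2N/16$, whereas (9) is of order $\sigma^2k\log N$. For fixed $N\gg k\log N$, the depth needed to reach the compressed sensing rate is therefore $\Theta(1/\sigma)$.

## V. MOL with Auxiliary Variables

We now enlarge the state to $w=(x,y)\in\mathbb R^{N+r}$ and use the forward operator $(A,0)$. The MOL algorithm and the layerwise normalization are unchanged, so the equilibrium remains unique. Its first block is the reconstruction.

**Theorem V.1.** *Let $G_0$ be Lipschitz and strongly monotone on $\mathbb R^N$, and let $x^\circ(A,b)$ solve (2) for $G_0$. For all $\varepsilon,M>0$ there is an MOL-SN model of depth one with $r=N+1$ such that*

$$\|\hat x(A,b)-x^\circ(A,b)\|\le\varepsilon\qquad\text{whenever }\|A\|,\|b\|\le M.$$

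*If $G_0$ is a gradient, $r=1$ suffices.*

For large $N$, no fixed depth has this property with $r=0$, even for gradients. To see this, take $A=I$. The reconstruction maps are then nonexpansive, so approximation on arbitrarily large balls implies approximation in mean square. The operators constructed for Proposition IV.2 are gradients, and approximating them would contradict Theorem IV.1.

The proof combines an epigraph variable, Fitzpatrick's function [13], and the proximal layers of [14]. Enlarging the state is a familiar idea in neural differential equations [15] and equilibrium networks [16]. The general construction can be exponentially wide, but sparse recovery needs only a small network.

**Proposition V.2.** *Under the assumptions of Section IV-B, the bound (9) is attained by an MOL-SN model of depth one with $r=N$. The network acts pixelwise and has four hidden channels.*

## VI. Conclusion

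The loss from spectral normalization in MOL cannot in general be recovered by widening the network or training $\lambda$. When the state consists of the image alone, sparse recovery at the usual error rate requires depth proportional to $1/\sigma$. One auxiliary channel reduces the required depth to one.

The lower bound is asymptotic, with $N$, $A$ and $\pi$ fixed, and the depth bounds match in $\sigma$ but not in $N$. We have not shown that this mechanism accounts for the gap measured in [1]. Our auxiliary constructions use a small $m$, and we make no claim about their speed of convergence.

## VII. Appendix

In the first two proofs we restrict the network to a line with unit direction $u$ and follow slope vectors through the layers. An affine layer multiplies all of them by the same matrix of norm at most one. At a neuron, each scalar slope $a$ is multiplied by a factor $\theta_a\in[0,1]$. By homogeneity we take $\lambda=1$ in both proofs.

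### A. Proof of Proposition III.1

Put $\vartheta=\pi/(L+2)$, $\kappa=2\cos\vartheta$ and $\mu=2-\kappa$. The numbers

$$p_l=\kappa\,\frac{\sin((l+1)\vartheta)}{\sin(l\vartheta)},\qquad 1\le l\le L,$$

decrease from $p_1=\kappa^2$ to $p_L=1$ and satisfy $p_{l+1}=\kappa^2(1-1/p_l)$. For $p\ge1$ define the positive semidefinite form

$$Q_p(a,c,d)=(a+d-\mu c)^2+\tfrac{p-1}2\big[\kappa(a-d)^2+\mu(a+d-2c)^2\big].$$

Let $a,c,d$ be the chord slopes entering a neuron on the left, middle and right segments. For $p=p_l$ and $p'=p_{l+1}$ we claim that

$$Q_{p'}(\theta_aa,\theta_cc,\theta_dd)\le Q_p(a,c,d). \tag{10}$$

The left side is convex in $\theta=(\theta_a,\theta_c,\theta_d)$, so we examine vertices of $[0,1]^3$.

*The six monotone vertices.* The vertices $(0,0,0)$ and $(1,1,1)$ are immediate. With $q=p-\kappa(p-1)$, completing the square gives

$$Q_p(a,c,d)=p\big(a+\tfrac qpd-\mu c\big)^2+\mu\kappa(p-1)(c-d)^2+p'd^2.$$

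Since $Q_{p'}(0,0,d)=p'd^2$, this settles $(0,0,1)$. For $(0,1,1)$ we have

$$Q_{p'}(0,c,d)=p'd^2+2\mu p'c(c-d)-\mu\kappa c^2\le p'd^2+\frac{\mu p'^2}{\kappa}(c-d)^2,$$

and $p'^2\le pp'=\kappa^2(p-1)$. Exchanging $a$ and $d$ gives $(1,0,0)$ and $(1,1,0)$. These six inequalities hold for all real $a,c,d$.

If $a,c,d$ have the same strict sign, the four inputs to the neuron are ordered. Convexity or concavity of the activation then makes the sequence $\theta_a,\theta_c,\theta_d$ monotone. It lies in the convex hull of the six vertices, and (10) follows.

*The other two vertices.* For the remaining sign patterns, either $c(a+d)\le0$ or $ad\le0$. In the first case,

$$Q_p(a,c,d)=Q_p(a,0,d)+Q_p(0,c,0)-2\mu p\,c(a+d)$$

settles both $(1,0,1)$ and $(0,1,0)$. In the second case,

$$Q_p(a,c,d)=Q_p(0,c,a+d)+2\kappa(p-1)|ad|.$$

By the vertex $(1,1,0)$, this is at least $Q_{p'}(0,c,0)$. By the vertex $(0,0,1)$, it is at least

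$$Q_{p'}(0,0,a+d)+2\kappa(p'-1)|ad|=Q_{p'}(a,0,d).$$

This proves (10).

*Propagation.* Before the first activation, $a=c=d$ at each neuron. The values of $Q_{p_1}$ at $(1,1,1)$, $(0,0,1)$ and $(0,1,1)$ are $\kappa^2$, $\kappa^2$ and $\kappa^2-\mu\kappa$. Hence the sum of $Q_{p_1}$ over the neurons is at most $\kappa^2$ after that activation. Affine layers cannot increase such a sum, because it is a nonnegative combination of squared norms. By (10) and $p_L=1$, the output slopes satisfy

$$\|\mathbf a+\mathbf d-\mu\mathbf c\|\le2-\mu.$$

The inner product of each output slope with $u$ is one minus the corresponding curvature. This gives (3).

*Sharpness.* Choose angles $q_0,\dots,q_{L-1}\in(0,\pi/2)$ and $q_L\in[0,\pi/2)$. Let $u_0,\dots,u_{L+1}$ be planar unit vectors, with $u_{l+1}$ obtained by rotating $u_l$ through $(-1)^lq_l$. Divide the curve $t\mapsto tu_0$ into three pieces at $t=\pm\tau$.

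At step $l=1,\dots,L$, draw a line parallel to $u_l$ through an endpoint of the middle piece. Use the right endpoint for odd $l$ and the left endpoint for even $l$. Project the curve onto the closed half-plane bounded by this line that does not contain the middle piece.

Inductively, the middle piece and the outer piece at the chosen endpoint both have direction $u_{l-1}$. That outer piece therefore lies in the half-plane and stays fixed. The middle piece is projected onto the line. So is the other outer piece, at least near its junction with the middle, since that junction is strictly outside the half-plane. Both acquire direction $u_l$, which continues the induction.

Let $h(t)$ be the inner product of the final curve with $u_{L+1}$. On a bounded set, a half-plane projection is a ReLU layer between two rigid motions, with a large bias on the tangential coordinate. Thus $h$ is realized in $\mathcal N_L$ with width two on any bounded interval.

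The middle slope of $h$ is $\prod_{l=0}^L\cos q_l$. The two outer slopes near $\pm\tau$ are also products of cosines. Between them they use each of the angles

$$q_0,\ |q_1-q_0|,\ \dots,\ |q_L-q_{L-1}|,\ q_L$$

once. Take $q_l=\delta\sin((l+1)\vartheta)$ and sufficiently short outer segments. As $\delta\to0$, the sum of the outer curvatures of $I-h$, divided by the middle curvature, tends to

$$\frac{q_0^2+\sum_{l=1}^L(q_l-q_{l-1})^2+q_L^2}{\sum_{l=0}^Lq_l^2}=\mu.$$

The equality holds because $(q_l)$ is the first eigenvector of the discrete Dirichlet Laplacian. ∎

### B. Proof of Proposition III.2

Parametrize the line by $x+tu$. Let $\mathbf a,\mathbf d$ be the chord slopes on $[-R,0]$ and $[0,R]$, and let $\mathbf c$ be the right derivative at $0$. This derivative exists because the activations are Lipschitz and have one-sided derivatives. Set

$$\mathbf s=\tfrac12(\mathbf a+\mathbf d),\qquad \mathbf g=\tfrac12(\mathbf d-\mathbf a),\qquad \bar e=e_G(x-Ru,x+Ru).$$

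Thus $\mathbf s$ is the chord slope on $[-R,R]$. A prime denotes a value just after an activation.

Both $\|\mathbf s\|^2$ and $\frac12(\|\mathbf a\|^2+\|\mathbf d\|^2)=\|\mathbf s\|^2+\|\mathbf g\|^2$ start at one and never increase. At the output, $\|\mathbf s\|^2\ge2\langle\mathbf s,u\rangle-1=1-2\bar e$. Hence each decreases by at most $2\bar e$ in total, and $\|\mathbf g\|^2\le2\bar e$ throughout. Since $(1-\theta)^2\le1-\theta^2$ on $[0,1]$, Cauchy–Schwarz gives

$$\Delta:=\sum_{\text{layers}}\|\mathbf s-\mathbf s'\|\le\sqrt{2L\bar e}.$$

At each neuron,

$$\sqrt{1-\theta_c}\,|s|\le|g|+\sqrt{(1-\theta_a^2)a^2+(1-\theta_d^2)d^2}. \tag{11}$$

If $ad\le0$, this follows from $|s|\le|g|$. If $ad>0$, the three inputs are ordered, so the one-sided derivative $\theta_c$ lies between $\theta_a$ and $\theta_d$. By symmetry assume $\theta_c\ge\theta_a$, and use $|s|\le|g|+|a|$.

We have $\mathbf g=0$ before the first activation. Minkowski's inequality applied to (11) therefore gives

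$$V:=\sum_{\text{all neurons}}(1-\theta_c)s^2\le\Big(\sqrt{2(L-1)\bar e}+\sqrt{4\bar e}\Big)^2\le6L\bar e.$$

By convexity of the square,

$$(\theta_cc-js)^2\le(c-js)^2+j^2(1-\theta_c)s^2,\qquad j=1,2. \tag{12}$$

Initially $\mathbf c=\mathbf s=u$. Induction with $j=1$ and the triangle inequality give $\|\mathbf c'-\mathbf s\|\le\sqrt V+\Delta$ at every activation. Since $\langle\mathbf s',\mathbf s-\mathbf s'\rangle\ge0$, we also have

$$\|\mathbf c'-2\mathbf s'\|^2\le\|\mathbf c'-2\mathbf s\|^2+4\langle\mathbf c'-\mathbf s,\mathbf s-\mathbf s'\rangle.$$

Combining this with (12) for $j=2$, we obtain at the output

$$\|2\mathbf s-\mathbf c\|^2\le1+4V+4(\sqrt V+\Delta)\Delta\le1+46L\bar e.$$

Let $e_0$ be the left side of (4). Then

$$1-2\bar e+e_0=\langle2\mathbf s-\mathbf c,u\rangle\le1+23L\bar e,$$

which proves (4).

For (5), integrate (4) along segments to get $e_G\le25L\eta/R$ on $\mathbb B(x_0,R)$. Put $\delta=\|x-y\|>0$. If $\delta>R/(50L)$, the trivial bound $2\eta$ suffices. Otherwise set $t=\sqrt{\delta R/(50L)}$, which lies in $[\delta,R/2]$. For a unit vector $u$ and $w=x+tu$, monotonicity gives

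$$\begin{aligned}t\langle G(x)-G(y),u\rangle&\le\langle G(w)-G(y),w-y\rangle-\langle G(w)-G(y),x-y\rangle\\&\le100L\eta t^2/R+2\eta\delta.\end{aligned}$$

Dividing by $t$ and maximizing over $u$ gives (5) with the constant $\sqrt{800}<29$. ∎

### C. Proof of Lemma III.3

For odd $L$, use the planar construction of Appendix A with $q_0=\dots=q_{L-1}=q$ and $q_L=0$, where $\cos^Lq=1/2$. The first step projects the entire left piece. At every later step, the outer piece being projected is parallel to the boundary line and is only translated. The slope formulas therefore hold on the whole of any prescribed bounded interval.

The three slopes are $\cos q$, $1/2$ and $\cos q$. Subtracting $h(0)$ gives (6) with $\varepsilon=2(1-2^{-1/L})\le(2\ln2)/L$. For even $L$, use depth $L-1$ and add a layer that acts as the identity on the relevant bounded set. ∎

### D. Proof of Theorem IV.1

We may assume that the left side of (7) is finite, and we pass to a sequence $\sigma\to0$ attaining it. By (2),

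$$\mathbb E\big[\|\hat x-x\|+\|G(\hat x)\|\big]=O(\sigma). \tag{13}$$

Fix $x_0\in\Omega$. Choose $R>0$ and finitely many $y_j\in\operatorname{supp}\pi$ whose convex hull contains $\mathbb B(x_0,5R)$. Each ball $\mathbb B(y_j,R)$ has positive probability, independent of $\sigma$. Conditioning (13) on $x$ lying in that ball shows that, for small $\sigma$, there are points $\hat y_j$ with

$$\|\hat y_j-y_j\|\le2R,\qquad\|G(\hat y_j)\|=O(\sigma).$$

Let $w\in\mathbb B(x_0,2R)$. Some $j$ satisfies $\langle G(w),y_j-x_0\rangle\ge5R\|G(w)\|$. By monotonicity,

$$R\|G(w)\|\le\langle G(w),\hat y_j-w\rangle\le\langle G(\hat y_j),\hat y_j-w\rangle=O(\sigma).$$

Thus (5) applies with $\eta=O(\sigma)$. Define $\Gamma_\sigma(v)=G(x_0+\sigma v)/\sigma$. Then $\Gamma_\sigma(0)$ is bounded and

$$\|\Gamma_\sigma(v)-\Gamma_\sigma(0)\|\le C_{x_0}\sqrt{\sigma L_\sigma\|v\|}\qquad\text{if }\sigma\|v\|\le R/2. \tag{14}$$

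Now let the true image be $x_0$, and put $v_\sigma=(\hat x-x_0)/\sigma$. Multiplying (2) by $(A^TA)^+$ gives

$$A^+Av_\sigma=A^+z-(A^TA)^+\Gamma_\sigma(v_\sigma).$$

If $\liminf\mathbb E_z\|v_\sigma\|^2$ is finite, take a subsequence attaining it along which $\Gamma_\sigma(0)$ converges to some $\gamma$. The variables $v_\sigma$ are bounded in probability, so (14) implies $\Gamma_\sigma(v_\sigma)\to\gamma$ in probability. Since $A^+A$ is an orthogonal projection, Fatou's lemma yields

$$\liminf\mathbb E_z\|v_\sigma\|^2\ge\mathbb E\|A^+z-(A^TA)^+\gamma\|^2\ge\operatorname{tr}\big[(A^TA)^+\big].$$

This lower bound holds for every $x_0\in\Omega$. Fatou's lemma with respect to $\pi$ proves (7). ∎

### E. Proof of Proposition IV.2

Set $\tau=\sigma/N$, $\nu=16\sqrt{\ln N}$ and $m=1/L$. Let $H$ apply $(1-m)h$ to each pixel, and suppose first that (6) holds on all of $\mathbb R$. For a suitable $\lambda$,

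$$G=\nu N(\operatorname{clip}_\tau+\varepsilon'I),\qquad\varepsilon'=\frac{\varepsilon+2m/(1-m)}{1-\varepsilon}\le\frac6L\le\frac\sigma{4N}.$$

Write $v=(\hat x-x)/\sigma$ and $\xi=\operatorname{clip}_\tau(\hat x)/\tau$. We have $\|\xi\|_\infty\le1$, $\langle\xi,\hat x\rangle\ge\|\hat x\|_1-\sigma$ and $\langle\hat x,v\rangle\ge-\|v\|_1$. Pairing (2) with $v/\sigma$ therefore gives

$$\|Av\|^2-\langle z,Av\rangle\le\frac\nu\sigma\big(\|x\|_1-\|\hat x\|_1\big)+\nu+\frac\nu4\|v\|_1. \tag{15}$$

The rest is the usual Lasso argument [12]. Replacing $z$ by its projection onto the range of $A$, we may assume its dimension is at most $N$. Let $Y=\|z\|^2\,\mathbf 1\{\|A^Tz\|_\infty>\nu/4\}$. The indicated event has probability at most $2N^{-7}$, so $\mathbb EY^2=O(1)$ by Cauchy–Schwarz. Insert

$$\langle z,Av\rangle\le\tfrac\nu4\|v\|_1+\tfrac12\|Av\|^2+\tfrac12Y,\qquad \|x\|_1-\|\hat x\|_1\le\sigma\big(2\sqrt k\|v\|-\|v\|_1\big)$$

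into (15) to get

$$\|Av\|^2+\nu\|v\|_1\le X:=4\nu\sqrt k\|v\|+2\nu+Y.$$

By (8), $X\le4K\nu\sqrt{kX}+X/2+2\nu+Y$, and hence $X\le64K^2\nu^2k+8\nu+4Y$. It follows that $\|v\|\le16K^2\nu\sqrt k+2+Y$, which gives (9).

The actual network agrees with these formulas on $[-T,T]^N$. By uniqueness, its equilibrium equals the one just analyzed whenever the latter lies in that cube. Both equilibria have norm at most $(\lambda/m)(\|A^Tb\|+\|G(0)\|)$, independently of $T$. For large $T$, truncation therefore adds at most $\sigma^2$ to the mean squared error, uniformly in $\|x\|_\infty\le1$.

For the last assertion, use $h(t)=t-\frac12\operatorname{clip}_\tau(t)$ and the same $m$. This 1-Lipschitz function has a one-hidden-layer ReLU representation and satisfies (6) with $\varepsilon=0$. ∎

### F. Proof of Theorem V.1

*Realization.* Consider an operator

$$\Psi(w)=U^T(Uw-\beta)_++Sw+c,\qquad S^T=-S. \tag{16}$$

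For small $\lambda$, the matrix

$$W=\begin{pmatrix}(I-\lambda U^TU)^{1/2}\\-\sqrt\lambda\,U\end{pmatrix}$$

is an isometry. Give its first block a large positive bias and its second block the bias $\sqrt\lambda\,\beta$. Apply ReLU, then $W^T$ and a suitable output bias. Since $t_+=t+(-t)_+$, the resulting network $H_0\in\mathcal N_1$ satisfies

$$H_0(w)=w-\lambda U^T(Uw-\beta)_+ \tag{17}$$

on any prescribed bounded set. Put $H=(1-\lambda^2)(e^{-\lambda S}H_0-\lambda c)$. As $e^{-\lambda S}$ is orthogonal, $(H,\lambda)$ is an MOL-SN model of depth one. Its operator $G$ is globally $\lambda$-strongly monotone and equals $\Psi+O(\lambda)$ on the bounded set. Hence, for finitely many prescribed points $w_j$ and all $w$,

$$\langle G(w)-\Psi(w_j),w-w_j\rangle\ge\lambda\|w-w_j\|^2-C\lambda\|w-w_j\|\ge-C'\lambda, \tag{18}$$

where $C$ and $C'$ do not depend on $\lambda$.

*Interpolation.* Take finitely many distinct $x_j$, and put $v_j=G_0(x_j)$. We construct $\Psi$ of the form (16) and points $w_j$ with first block $x_j$ such that $\Psi(w_j)=(v_j,0)$. In both cases we use a scalar variable $t$, affine functions $\ell_j$ of the other variables, and

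$$\Phi=t+\frac s2\sum_j(\ell_j-t)_+^2.$$

If $G_0=\nabla\phi$, take $\ell_j(x)=\phi(x_j)+\langle v_j,x-x_j\rangle$ and $\Psi=\nabla\Phi$. By strict convexity, for large $s$ only the $j$th term is active at $w_j=(x_j,\phi(x_j)-1/s)$. Thus $\Psi(w_j)=(v_j,0)$.

In general, use the state $(x,y,t)\in\mathbb R^{2N+1}$ and take

$$\ell_j(x,y)=\tfrac12\big(\langle x,v_j\rangle+\langle x_j,y\rangle-\langle x_j,v_j\rangle\big),\qquad\Psi=\nabla\Phi+\tfrac12(y,-x,0).$$

For $i\ne j$,

$$(\ell_j-\ell_i)(x_j,v_j)=\tfrac12\langle x_j-x_i,v_j-v_i\rangle>0.$$

For large $s$, only the $j$th term is therefore active at $w_j=(x_j,v_j,\ell_j(x_j,v_j)-1/s)$. There $\nabla\Phi=\frac12(v_j,x_j,0)$, so $\Psi(w_j)=(v_j,0,0)$.

*Approximation.* The equilibrium satisfies $G(\hat w)=(A^T(b-A\hat x),0)$. Define $E(x)=G_0(x)+A^T(Ax-b)$. Applying (18) at $\hat w$ and discarding $\|A(\hat x-x_j)\|^2$ gives

$$\langle E(x_j),\hat x-x_j\rangle\le C'\lambda\qquad\text{for all }j. \tag{19}$$

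Uniformly over $\|A\|,\|b\|\le M$, the map $E$ is $\gamma$-strongly monotone and $\Lambda$-Lipschitz, and its zero $x^\circ$ lies in a fixed ball. Let the $x_j$ form a $\delta$-net of the closed $\varepsilon$-neighborhood of this ball, with $\delta=\gamma\varepsilon/(6\Lambda)$.

Suppose $\|\hat x-x^\circ\|\ge2\varepsilon$. Let $x'$ be the point of $[x^\circ,\hat x]$ at distance $\varepsilon$ from $x^\circ$, and put $D=\|\hat x-x'\|\ge\varepsilon$. Then $\langle E(x'),\hat x-x'\rangle\ge\gamma\varepsilon D$ and $\|E(x')\|\le\Lambda\varepsilon$. Replacing $x'$ by a net point within distance $\delta$ changes this inner product by at most

$$\Lambda\delta(D+\delta)+\Lambda\varepsilon\delta\le3\Lambda\delta D=\gamma\varepsilon D/2.$$

This contradicts (19) once $C'\lambda<\gamma\varepsilon^2/2$. Replacing $\varepsilon$ by $\varepsilon/2$ completes the proof. ∎

### G. Proof of Proposition V.2

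With $\tau$ and $\nu$ as in Appendix E, define the convex function

$$\Phi(x,y)=\nu\sigma\sum_i\Big[y_i+\frac{(x_i-y_i)_+^2+(-x_i-y_i)_+^2}{2\tau}\Big].$$

By (17), for small $\lambda$ and $m\le1/2$, the map $H=(1-m)I-\lambda\nabla\Phi$ is realized on any bounded set by a pixelwise MOL-SN model with four hidden channels. Its operator is $G=\nabla\Phi+(m/\lambda)I$.

Let $x$ be the true image and $w^*=(x,|x|)$. Then $\Phi(w^*)=\nu\sigma\|x\|_1$. The scalar inequality $y+(|t|-y)_+^2/(2\tau)\ge|t|-\tau/2$ gives $\Phi(\hat w)\ge\nu\sigma(\|\hat x\|_1-\sigma/2)$. Also,

$$\langle\hat w,\hat w-w^*\rangle\ge-\|w^*\|^2/4\ge-N/2.$$

For $m\le\lambda\nu\sigma^2/N$, convexity of $\Phi$ now yields

$$\sigma^2\big(\langle z,Av\rangle-\|Av\|^2\big)=\langle G(\hat w),\hat w-w^*\rangle\ge\nu\sigma\big(\|\hat x\|_1-\|x\|_1-\sigma\big).$$

This implies (15). The rest of Appendix E, including the truncation argument, applies unchanged. ∎
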